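# Consideration Circuits Beyond Depth Four: An Exponential Depth Hierarchy and Instance-Optimal Universality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consideration circuits, introduced by Xiao and Jia (2026), model multistage choice by composing multinomial logit (MNL) units. On a fixed admissible instance, four stages already give the optimal dependence of the taste norm on the error. We show that, as the catalog grows, every further stage can save exponentially in norm. For each fixed $k\ge2$, we give an explicit choice task on $N=m^{8k+1}+2$ items whose optimal norm is $\Theta(\log N)$ at depth $k+1$ and $\Theta(m\log m)$ at depth $k$. The lower bound holds at every constant error below $1/2$, for arbitrary width, routing biases, and bounded item features. The proof represents a circuit exactly as a random satisficing search and applies a switching lemma to that search. We also determine the cost of every choice table on a one-hot catalog with an outside option. Up to constant factors and an additive $O(\log N)$, the least total of depth and norm along a decision path is the logarithm of the table's Boolean formula size. Constant depth and logarithmic norm represent exactly the tables in $\mathsf{AC}^0$.

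## 1. Introduction

A consideration circuit makes a choice in stages. Source units apply an MNL rule to the menu, and each later unit applies an MNL rule to the recommendations of earlier units. Xiao and Jia (2026) ask what additional stages contribute, and they measure cost by the largest taste norm in the circuit. On a three-item task, they prove that error $\epsilon$ costs $\Theta(\log(1/\epsilon)/\epsilon)$ at depth $2$ and $\Theta(\log(1/\epsilon))$ at depth $3$. They also give an instance on which no fixed depth-$3$ topology attains the logarithmic rate.

At depth $4$, however, they achieve every deterministic table on every admissible instance with norm $C_X\log(1/\epsilon)$, and this order is optimal. Their theory therefore identifies no benefit from a fifth stage. The constant $C_X$ depends on the catalog, which leaves two questions. Do later stages help when the accuracy is fixed and the catalog is large? Which choice rules have a cheap representation at all?

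The difficulty is that only tastes are charged. A circuit may have exponentially many units and unbounded biases, and its real-valued summaries may carry information in very small probabilities. The optimal depth-$2$ construction of Xiao and Jia uses such probabilities. Lower bounds on circuit size, or on hard-max circuits, thus do not apply directly.

Our contributions are the following.

- **An exact search representation (§3).** Every consideration circuit is a mixture of deterministic nested search rules of the same depth. The tastes control the expected size of these rules, and the width and biases do not enter the bound.

- **A sharp separation at every depth (§4.1).** For each $k\ge2$, removing one stage from a depth-$(k+1)$ circuit can raise the optimal norm from $\Theta(\log N)$ to $N^{\Theta(1/k)}$. We determine both norms up to constants independent of $k$. The separation persists up to depths of order $\log N/\log\log N$.

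- **Universality at the optimal cost for each rule (§4.2).** On one-hot catalogs with an outside option, we characterize the combined cost in depth and norm by Boolean formula size. The characterization covers stochastic rules as well as deterministic tables.

### 1.1. Related Work

**Multistage choice.** Sequential rationales (Manzini and Mariotti 2007) and game trees (Xu and Zhou 2007) describe deterministic staged choice. Decision forests (Chen and Mišić 2022) represent stochastic choice as a mixture of decision trees. The procedures in our mixture are nested versions of the satisficing search of Simon (1955).

**Depth separation.** Parkinson et al. (2024) separate depths $2$ and $3$ in norm-bounded ReLU networks of infinite width. Safran (2026) separates all consecutive ReLU depths in width, using inputs of exponential radius. For ReLU networks with polynomially bounded scales, such results face barriers from threshold circuits (Vardi and Shamir 2020). Our separation concerns a different architecture, and it uses unit-length features, constant error, and unrestricted width.

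**Attention and Boolean circuits.** Unique hard attention lies in $\mathsf{AC}^0$ (Hao et al. 2022), whereas the standard simulation of softmax attention uses threshold gates (Merrill and Sabharwal 2023). Ding (2026) proves a switching lemma for top-$k$ sparse attention, with a bound of the same form as our Lemma 7. Our units use a full softmax over any number of predecessors.

**Techniques.** The sampler for a single unit in §3 is the basic exponential Bernoulli race of Dughmi et al. (2017), with a nonuniform prior. We apply it recursively and fix its randomness before the menu is seen. The hard task is a Sipser (1983) formula with unequal fan-ins, a device also used by Chen et al. (2016). We use the block restrictions of Håstad (1986) in the projection form of Rossman et al. (2015). Lemma 7 adapts the encoding argument of Razborov (1995), following its treatment of blocks in Thapen (2009) and Rossman et al. (2015).

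## 2. Preliminaries

A *catalog* consists of features $x_1,\dots,x_N\in\mathbb R^d$, and a *menu* is a nonempty set $S\subseteq[N]$. A *consideration circuit* is a finite directed acyclic graph with one sink, a taste $w_v\in\mathbb R^d$ at each node, and a bias $b_{uv}\in\mathbb R$ on each edge. On menu $S$, node $v$ produces a distribution $p_v^S$ on $S$ and a summary $\mu_v^S=\sum_{i\in S}p_v^S(i)x_i$. At a source, $p_v^S(i)\propto\exp(w_v^\top x_i)$. At an interior node,

$$
p_v^S=\frac{\sum_u \exp(b_{uv}+w_v^\top\mu_u^S)\,p_u^S}{\sum_u \exp(b_{uv}+w_v^\top\mu_u^S)}, \tag{1}
$$

where $u$ ranges over the predecessors of $v$. The output $p^S$ is the distribution at the sink. The *depth* is the largest number of nodes on a path, and the *norm* is $\max_v\|w_v\|_2$. The *score range* of $v$ is

$$R_v=\max_i w_v^\top x_i-\min_i w_v^\top x_i .$$

For features in the unit ball, $R_v\le2\|w_v\|_2$.

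A *table* on a menu family $\mathcal F$ assigns an item $c(S)\in S$ to each $S\in\mathcal F$. The *error* of a circuit is $\max_{S\in\mathcal F}[1-p^S(c(S))]$. Following Xiao and Jia, $N_k^*(\epsilon)$ denotes the infimum of the norm over circuits of depth at most $k$ and error at most $\epsilon$. An instance is *admissible* if no offered feature lies in the convex hull of the other offered features and no two distinct non-singleton menus are translates.

Write $z_i=1$ if $i\in S$ and $z_i=0$ otherwise. A *formula* is a tree of AND and OR gates of any fan-in, whose leaves are constants or literals $z_i,\neg z_i$. Its *size* is the number of leaves. Logarithms are natural.

## 3. The Search Representation

**Definition 1 (Search rules).** A search rule of depth $1$ is a ranking of the catalog, and it chooses the highest-ranked offered item. A search rule of depth $j\ge2$ is a finite list of *trials*. A trial of *length* $r\ge1$ consists of search rules $F_0,\dots,F_{r-1}$ of depth $j-1$ and sets $A_1,\dots,A_{r-1}\subseteq[N]$. It *succeeds* on $S$ if $F_l(S)\in A_l$ for all $1\le l<r$. The rule chooses $F_0(S)$ from the first successful trial. The last trial has length $1$, so it always succeeds.

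The rules nested inside $F$, including $F$ itself, are its *subrules*. Let $\omega_j(F)$ be the sum of $2^{\text{length}}$ over all trials of all depth-$j$ subrules of $F$, counted with multiplicity.

**Lemma 2 (Search representation).** *Consider a circuit of depth at most $k$ whose interior score ranges are at most $R$. There is a random search rule $F$ of depth $k$, drawn independently of the menu, such that*

$$\Pr[F(S)=i]=p^S(i)\quad\text{for all } S \text{ and } i\in S,$$

*and*

$$\mathbb E\,\omega_j(F)\le2e^{2R(k-j+1)}\qquad(2\le j\le k).$$

*The same holds if the sources are replaced by arbitrary random-utility models, that is, distributions over rankings.*

**A satisficing interpretation.** An interior unit picks a predecessor at random and tests a Poisson number of its recommendations against random aspiration levels. If all of them pass, the unit follows a fresh recommendation from that predecessor. Otherwise it starts again.

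**Why width and biases disappear.** Width and biases determine only which predecessor is picked. A trial has $R_v$ tests on average, and with probability $e^{-R_v}$ it has none and ends the list. The representation is exact, so there is no sampling error for later stages to amplify. The proof is in Appendix A.

## 4. Structural Results

We first separate consecutive depths and then characterize the cost of an arbitrary choice rule. Proofs are in Appendix B.

### 4.1. A Depth Hierarchy

Fix integers $2\le k\le m$ and put $M=m^8$. Let $f_{k,m}$ be the following formula on $mM^k$ distinct variables. It has $k+1$ levels of gates, numbered upward from the leaves. Odd levels are ORs and even levels are ANDs. The root has fan-in $m$, and every other gate has fan-in $M$.

The catalog contains two items $\mathsf a,\mathsf b$ and one *decoy* for each variable, so $N=m^{8k+1}+2$. The family $\mathcal F$ consists of all menus containing $\mathsf a$ and $\mathsf b$. The *nested decoy task* is

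$$
c(S)=\begin{cases}\mathsf b,&f_{k,m}(z)=1,\\ \mathsf a,&f_{k,m}(z)=0.\end{cases} \tag{2}
$$

Decoys are never chosen, but their availability decides between $\mathsf a$ and $\mathsf b$.

**Theorem 3 (Depth hierarchy).** *For every $0<\delta<1/2$ there is $m_0$ with the following property. For all $m\ge m_0$ and $2\le k\le m$, there are unit-length features that make the nested decoy task admissible and satisfy*

$$
N_k^*(\epsilon)=\Theta_\delta(m\log m),\qquad N_j^*(\epsilon)=\Theta(\log N)\quad\text{for all } j\ge k+1,
$$

*whenever $1/N\le\epsilon\le1/2-\delta$. The constants do not depend on $k$ or $j$. At depth $k+1$, the upper bound is attained by a tree with fewer than $N$ nodes and zero biases. For $k\ge3$, the feature dimension is $d=\Theta(\log N)$.*

For $k\ge3$, the optimal norm is therefore $\Theta(d)$ at depth $k+1$ and $2^{\Theta(d/k)}$ at depth $k$. The ratio of the two norms is $\Theta_\delta(m/k)$. Taking $m=k^2$ gives an unbounded ratio at depth $k=\Theta(\log N/\log\log N)$.

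The lower bound follows from a statement that does not depend on the features.

**Proposition 4 (Lower bound for all features).** *For every $0<\delta<1/2$ there are $\kappa>0$ and $m_0$ with the following property. For $m\ge m_0$ and $2\le k\le m$, there is a distribution $\mathcal D$ on $\mathcal F$ such that*

$$\mathbb E_{S\sim\mathcal D}\,[1-p^S(c(S))]>\tfrac12-\delta$$

*for all features, in any dimension, and every circuit of depth at most $k$ whose interior score ranges are at most $\kappa m\log m$. The sources may be arbitrary random-utility models.*

In particular, suppose the circuit is used as an output head. No encoder that maps each item separately into the unit ball can replace the missing stage, however large that encoder is.

**Proof idea.** A random projection fixes most availability bits and identifies others with each other. Each projection removes one level of $f_{k,m}$ and one level of the search rule. After $k$ projections, the search rule is usually constant while the target is not. The sharp order $m\log m$ comes from simplifying all the tests in a trial together. A trial of length $r$ then costs only a factor $2^r$ in failure probability, and Lemma 2 bounds the expected sum of these factors.

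### 4.2. Universality at Optimal Cost

To compare circuits of different depths, define the *path budget*

$$B=\max_{\text{paths}}\ \sum_{v\text{ on the path}}\bigl(1+\|w_v\|_2\bigr).$$

A circuit of depth $k$ and norm $W$ has $B\le k(1+W)$.

In this subsection, $N\ge2$ and $\mathcal F$ is any family whose menus all contain an outside option $\mathsf a$. A table has *formula size at most $L$* if, for each $i\ne\mathsf a$, a formula of size at most $L$ computes the predicate $c(S)=i$ on $\mathcal F$. It also has *formula depth at most $h$* if these formulas have depth at most $h$. Mixtures of tables use menu-independent weights. Two choice rules are *$\epsilon$-close* if their total variation distance is at most $\epsilon$ on every menu in $\mathcal F$.

**Theorem 5 (Path budget and formula size).** *Let $0<\epsilon<1$.*

1. *For features in the unit ball, every circuit of depth $k$ and path budget $B$ is $\epsilon$-close to a mixture of tables of formula size at most $N^2e^{8B}/\epsilon$ and formula depth at most $3k$.*
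2. *For one-hot features $x_i=e_i$, every mixture of tables of formula size at most $L$ is $\epsilon$-close to a circuit of path budget $O(\log(LN/\epsilon))$. If the tables also have formula depth at most $h\ge1$, the mixture is $\epsilon$-close to a circuit of depth $O(h)$ and norm $O(\log(LN/\epsilon))$.*

Every stochastic rule is a mixture of tables, obtained by drawing the choice on each menu independently. Every table has depth-$2$ formulas of size at most $N2^N$. Part 2 thus gives universality over stochastic rules at constant depth and norm $O(N+\log(1/\epsilon))$. Part 1 shows that only rules close to mixtures of small formulas can have a small budget.

For deterministic targets, the mixture can be removed. Let $L(c)$ be the least formula size of $c$, and let $B^*(c)$ be the infimum of the path budget at error at most $1/3$.

**Corollary 6 (Deterministic tables).** *For one-hot features and every table $c$,*

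$$B^*(c)+\log N=\Theta\bigl(\log L(c)+\log N\bigr),$$

*with absolute constants. A sequence of tables is achievable with error $1/3$, constant depth, and norm $O(\log N)$ if and only if it has formulas of constant depth and polynomial size, that is, if and only if it lies in nonuniform $\mathsf{AC}^0$.*

Some Boolean functions of $N-2$ bits need formulas of size $2^{\Omega(N)}$ (Riordan and Shannon 1942), and any such function can decide between two fixed items. Hence the constant $C_X$ in the depth-$4$ theorem of Xiao and Jia must be $\Omega(N)$ on one-hot catalogs.

## 5. Conclusion

Four stages suffice for the optimal dependence on accuracy, but no fixed number of stages suffices for the optimal dependence on catalog size. At every depth, one more stage can reduce the norm from a power of $N$ to $\log N$, and neither width nor biases can substitute for it.

These results concern representation, and they make no claim about training. The hierarchy uses large menus and a constructed menu distribution. It does not cover encoders that read the whole menu. The rates in Theorem 3 are sharp for our task, but we have not optimized the exponent $1/(8k+1)$ over tasks.

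## Appendix A. Proof of Lemma 2

Insert zero-taste nodes with one predecessor until every source-to-sink path has exactly $k$ nodes. This does not change the output. We construct a random rule $F_v$ representing each node $v$, in topological order.

At an MNL source, rank the items by $w_v^\top x_i$ plus independent standard Gumbel noise. At a general random-utility source, use its random ranking.

Let $v$ be interior. Put $t^+=\max_iw_v^\top x_i$, and let $\pi_u\propto e^{b_{uv}}$ be a distribution on its predecessors. Generate a trial from the following independent draws.

1. Draw $u\sim\pi$ and $K\sim\mathrm{Poisson}(R_v)$.
2. Draw independent copies $F_0,\dots,F_K$ of $F_u$.
3. For $1\le l\le K$, draw $\theta_l$ uniformly from $[t^+-R_v,t^+]$ and set $A_l=\{i:w_v^\top x_i\ge\theta_l\}$.

Take an infinite sequence of independent trials. Let $F_v$ be its initial segment ending at the first trial with $K=0$. That trial succeeds on every menu, so the truncation never changes the first successful trial.

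Fix $S$ and condition on $u$. If $R_v>0$, each test passes independently with probability

$$\gamma=1-\frac{t^+-w_v^\top\mu_u^S}{R_v}.$$

The trial therefore succeeds with probability

$$\mathbb E\,\gamma^K=e^{-R_v(1-\gamma)}=\exp(w_v^\top\mu_u^S-t^+).$$

The last expression is also correct when $R_v=0$. Given $u$, the rule $F_0$ is independent of the tests. Hence a trial succeeds and chooses $i$ with probability

$$e^{-t^+}\sum_u\pi_u\exp(w_v^\top\mu_u^S)\,p_u^S(i).$$

The first successful trial has this law conditioned on success, which is (1).

The number $J$ of trials in $F_v$ is geometric with mean $e^{R_v}$, and it is a stopping time. By Wald's identity, the expected number of immediate subrules of $F_v$ is

$$e^{R_v}(R_v+1)\le e^{2R}.$$

Likewise, the expected sum of $2^{K+1}$ over its trials is $e^{R_v}\cdot2e^{R_v}\le2e^{2R}$. Conditioning one level at a time, the sink's rule has at most $e^{2R(k-j)}$ subrules of depth $j$ in expectation. Each contributes at most $2e^{2R}$ to $\omega_j$ in conditional expectation. ∎

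## Appendix B. Proofs for Section 4

### B.1. A Switching Lemma for Tuples of Decision Lists

A *decision list of width $t$* is a finite sequence of terms, each labeled with an output. A term is a conjunction of at most $t$ literals on distinct variables, and the last term is empty. The list returns the label of the first true term. For a function $G$, let $\mathrm{DT}(G)$ be the least depth of a decision tree computing it.

Suppose the variables are partitioned into blocks, and fix $\chi\in\{0,1\}$ and $0<q\le1/2$. A *$(q,\chi)$-projection* is generated as follows. Independently, *mark* each variable with probability $q$ and *open* each block with probability $q$. Assign

- $1-\chi$ to unmarked variables,
- $*$ to marked variables in open blocks,
- $\chi$ to all other marked variables.

Call the resulting pattern $\rho$. The function $G|_\rho$ is obtained by substituting the fixed values and replacing all stars in each block $\beta$ by one new variable $y_\beta$.

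**Lemma 7.** *Let $L_1,\dots,L_r$ be decision lists of width $t\ge1$, and suppose $32qt\le1$. For every integer $s\ge1$,*

$$\Pr\bigl[\mathrm{DT}\bigl((L_1,\dots,L_r)|_\rho\bigr)\ge s\bigr]\le2^r(16qt)^s .$$

*Proof.* **The tree.** Maintain a pattern $\tau$, initially $\rho$, and process the lists in order. In the current list, find the first term $C$ with no literal falsified by $\tau$.

If $C$ has no starred variable, it is true. Record its label and move to the next list. Otherwise perform a *round*: query $y_\beta$ for each block containing a starred variable of $C$, and write each answer over all the stars of its block. Then repeat with the same list.

This tree computes the tuple and queries each block at most once on any path. For each $\rho$ in the event of the lemma, fix a path with at least $s$ queries.

**Encoding.** Consider a block $\beta$ queried on this path, in a round with term $C$. Let $U_\beta$ be the starred variables of $\beta$ that $C$ requires to equal $1-\chi$. Let $V_\beta$ be those that $C$ requires to equal $\chi$. Modify the block as follows.

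- If $V_\beta=\varnothing$, set $U_\beta$ to $1-\chi$ and keep the other stars. Put $D_\beta=U_\beta$.
- If $V_\beta\ne\varnothing$, set $U_\beta$ to $1-\chi$ and all other stars to $\chi$. Let $D_\beta$ consist of $U_\beta$ and one element of $V_\beta$.

Let $\rho'$ be $\rho$ with all queried blocks modified, and let $u=\sum_\beta|D_\beta|$. Each $D_\beta$ is nonempty, so $u\ge s$.

Each element of $U_\beta$ changes from marked to unmarked. In the second case, the block also changes from open to closed. Each change multiplies the probability by $(1-q)/q$. If a block is left with no marked variable, its probability is larger still. Thus

$$\Pr(\rho)\le(2q)^u\Pr(\rho'). \tag{3}$$

List the elements of the sets $D_\beta$ round by round. For each, record its position in the round's term, the answer $y_\beta$, whether it is the last element of its round, and the index of the current list. The list indices are nondecreasing. The number of possible records of length $u$ is therefore at most

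$$(4t)^u\binom{r+u-1}{u}\le2^{r-1}(8t)^u .$$

**Decoding.** We show that $\rho'$ and the record determine $\rho$. At the start of each round, the decoder holds the tree's current pattern $\tau$, except that blocks queried in this or later rounds appear as in $\rho'$. Initially this is $\rho'$ itself.

The decoder's pattern agrees with every fixed value of $\tau$, so it falsifies all terms before the round's term $C$. By construction it satisfies $C$. The decoder thus finds $C$ as the first unfalsified term of the recorded list. The recorded positions then identify the round's blocks and the sets $D_\beta$.

In $\rho$, a queried block contains only stars and the value $1-\chi$. The decoder recovers that block by starring $D_\beta$ and every entry equal to $\chi$. Writing the recorded answers over these stars gives the pattern needed for the next round. Unqueried blocks are the same in $\rho$ and $\rho'$.

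For a fixed record, the map $\rho\mapsto\rho'$ is therefore injective. By (3), the patterns with that record have total probability at most $(2q)^u$. Summing over records gives

$$\sum_{u\ge s}2^{r-1}(16qt)^u\le2^r(16qt)^s.\qquad∎$$

### B.2. Proof of Proposition 4

Set

$$\lambda=\log\frac2\delta,\qquad \alpha=\frac{\delta}{64\lambda}<1,\qquad \kappa=\frac\alpha8,\qquad R=\kappa m\log m .$$

Let $q_j=m^{-3}$ for $j<k$, and let $q_k=\lambda/m$. Let $\chi_j=1$ if level $j$ consists of ORs, and let $\chi_j=0$ otherwise. One input equal to $\chi_j$ forces a level-$j$ gate to $\chi_j$, while an input equal to $1-\chi_j$ can be ignored.

Throughout, $m$ is large in terms of $\delta$, and $o(1)$ terms are uniform over $2\le k\le m$.

**The distribution.** Regard the leaves as level $0$. For $j=1,\dots,k$, independently mark each level-$(j-1)$ node and open each level-$j$ gate, each with probability $q_j$. All leaves are *live*. A gate is live if it is open and has a live marked child.

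At step $j$, the current variables correspond to the live nodes of level $j-1$. Group them into blocks by their parents. Conditional on earlier steps, the marks and openings define a $(q_j,\chi_j)$-projection. Its new variables correspond to the live gates of level $j$.

After step $k$, set all remaining variables equal to one independent fair bit $\xi$. This determines a menu, whose law is $\mathcal D$.

**The target survives.** Let $\mathcal E$ be the event that every level-$1$ gate has a marked child, every gate at levels $2,\dots,k$ has a marked open child, and the root has an open child. Since every $q_j\ge m^{-3}$ and $\log N=O(m\log m)$,

$$\Pr(\mathcal E^c)\le N(1-m^{-6})^{m^8}+(1-\lambda/m)^m\le Ne^{-m^2}+\frac\delta2=\frac\delta2+o(1).$$

On $\mathcal E$, induction on $j$ gives the following description after step $j$. Each open level-$j$ gate is live and equals its new variable. Each closed level-$j$ gate equals $\chi_j=1-\chi_{j+1}$, so its parent can ignore it. The root has an open child, and hence $f_{k,m}=\xi$ on $\mathcal E$.

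**The search rule collapses.** Draw $F$ from Lemma 2, independently of the projections. Each ranking in $F$ is a decision list of width $1$: it tests the decoys in order until it reaches $\mathsf a$ or $\mathsf b$.

We pass between levels by the following observation. Suppose that, in each trial of a search rule, the tuple $(F_0,\dots,F_{r-1})$ has a decision tree of depth at most $s$. Replace each trial by the paths of its tree on which it succeeds, labeling each path with the value of $F_0$. Concatenating these terms in trial order expresses the rule as a decision list of width $s$. The paths of the last trial cover all inputs, so a final empty term may have any label.

For $j\le k-2$, say that step $j$ *fails* if, after that step, the tuple of some trial in a depth-$(j+1)$ subrule has decision-tree depth greater than $m^2$. If no earlier step has failed, the observation shows that all depth-$j$ subrules are lists of width $m^2$ before step $j$.

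We have $16q_jm^2=16/m\le m^{-1/2}$. Condition on $F$ and the earlier steps, apply Lemma 7, and take a union bound over trials. Given $F$, the first failure occurs at step $j$ with probability at most $\omega_{j+1}(F)\,m^{-m^2/2}$. By Lemma 2, the total over $j\le k-2$ is at most

$$2k\,e^{2Rk}\,m^{-m^2/2}\le2m\cdot m^{-m^2/4}=o(1).$$

Say that step $k-1$ fails if the tuple of some top-level trial of $F$ then has decision-tree depth greater than $\lfloor\alpha m\rfloor$. By the same argument, this is the first failure with probability at most

$$\mathbb E\,\omega_k(F)\cdot m^{-\alpha m/2}\le2e^{2R}m^{-\alpha m/2}=2m^{-\alpha m/4}=o(1).$$

If none of these steps fails, $F$ is a decision list of width $\lfloor\alpha m\rfloor$ before step $k$. Apply Lemma 7 with $r=s=1$. Its hypothesis holds because $32\lambda\alpha=\delta/2\le1$. The rule remains nonconstant after step $k$ with probability at most $32\lambda\alpha=\delta/2$.

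**Conclusion.** With probability at least $1-\delta-o(1)$, the target is $\mathsf b$ or $\mathsf a$ according to $\xi$, while $F(S)$ does not depend on $\xi$. This event is determined before $\xi$ is drawn. Therefore

$$\mathbb E_{S\sim\mathcal D}[1-p^S(c(S))]=\Pr[F(S)\ne c(S)]\ge\frac{1-\delta-o(1)}2>\frac12-\delta.\qquad∎$$

### B.3. Proof of Theorem 3

The constructions use one consequence of (1), which we call the *routing bound*. If some predecessor outscores each of $\Phi$ others by at least $g$, those others receive total weight at most $\Phi e^{-g}$.

**Features.** Group the decoys into blocks by their level-$1$ gates, and assign a unit vector $u_\beta$ to each block.

- For $k=2$, take these vectors orthonormal.
- For $k\ge3$, take them in dimension $d_0=\lceil16\log N\rceil$ with pairwise inner products at most $1/2$.

The second family exists by Hoeffding's inequality. Two random normalized sign vectors violate the condition with probability at most $e^{-d_0/8}\le N^{-2}$, and there are fewer than $N^2$ pairs.

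Choose distinct angles $\varphi_i\in[0,2\pi)$. For a decoy $i$ in block $\beta$, set

$$
x_i=\tfrac1{\sqrt2}(u_\beta,\cos\varphi_i,\sin\varphi_i,0,0),\qquad
x_{\mathsf a}=(0,0,0,1,0),\qquad x_{\mathsf b}=(0,0,0,0,1).
$$

These are distinct unit vectors, so none lies in the convex hull of the others. In every menu, $\mathsf a$ uniquely maximizes $x_{\mathsf a}^\top x_i$. A translation between two menus must therefore fix $x_{\mathsf a}$, so it is zero. The instance is admissible.

**Lemma 8.** *Let $g$ be a layered formula of depth $h\ge2$, with ORs at odd levels and ANDs at even levels. Suppose each level-$1$ gate is the OR of the decoys in $\ell$ blocks, where $\ell=1$ unless the $u_\beta$ are orthonormal. Suppose all other gates have fan-in at most $\Phi$. For $0<\epsilon<1$, the table (2) with $g$ in place of $f_{k,m}$ is achieved with error at most $\epsilon$ by a zero-bias tree of depth $h$. The tree has at most two nodes per gate and norm*

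$$O\bigl(\sqrt\ell\,\log(Nh/\epsilon)+\log(\Phi h/\epsilon)\bigr).$$

*Proof.* Put $\eta=\epsilon/(8h)$, $T_1=4\log(N/\eta)$, and $T=2\log(\Phi/\eta)$. Represent a level-$1$ gate by a source with taste

$$T_1\Bigl(\sqrt2\,\textstyle\sum_\beta u_\beta,\,0,\,0,\,\tfrac34,\,0\Bigr),$$

where the sum runs over its blocks. Its own decoys score $T_1$, item $\mathsf a$ scores $3T_1/4$, and all other items score at most $T_1/2$. The source puts mass at least $1-\eta$ on decoys if the gate is true, and on $\mathsf a$ if it is false.

Represent each higher AND by a node with taste $T(2x_{\mathsf a}+x_{\mathsf b})$, and each higher OR by a node with taste $T(x_{\mathsf a}+2x_{\mathsf b})$. Give each level-$2$ node one extra source predecessor with taste $T_1x_{\mathsf b}$. This source puts mass at least $1-\eta$ on $\mathsf b$.

There are three classes of items: $\mathsf a$, $\mathsf b$, and the decoys. Each source has the intended class just described. The intended class of an interior node is the highest-scoring intended class among its predecessors. Since decoys score zero at interior nodes, this class is $\mathsf b$ when the gate is true and $\mathsf a$ when it is false.

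We claim that each level-$j$ node has mass at most $j\eta$ outside its intended class. If this holds for its predecessors, their scores are within $2Th\eta\le T/4$ of their class scores. Distinct class scores differ by at least $T$. By the routing bound, predecessors outside the best class receive weight at most $\Phi e^{-T/2}=\eta$. The claim follows by induction, and the final error is at most $h\eta\le\epsilon$. ∎

**Depth $k+1$.** Apply Lemma 8 to $f_{k,m}$ with $\ell=1$ and $\Phi=M$. For $\epsilon\ge1/N$, the norm is $O(\log N)$. The formula has at most $3mM^{k-1}$ gates, so the tree has fewer than $N$ nodes.

**Depth $k$.** Distribute the root over its $m$ children. The result is a gate of the level-$k$ type with $M^m$ children. Each child is a gate of the root's type applied to $m$ gates of level $k-1$. Those gates also have the root's type, so the two levels merge. This gives an equivalent layered formula of depth $k$.

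Apply Lemma 8 with $\Phi=M^m$, taking $\ell=1$ for $k\ge3$ and $\ell=m$ for $k=2$. Since $\log N=O(k\log m)$ and $k\le m$, the norm is $O(m\log m)$ in both cases.

**Lower bounds.** Proposition 4 and $R_v\le2\|w_v\|_2$ give $N_k^*(\epsilon)\ge\frac\kappa2m\log m$.

For arbitrary depth, we use the observation of Xiao and Jia that the output on each menu is a mixture of source distributions. On the full menu, some source $v$ must give the target probability at least $1/2$. With unit-length features, that probability is at most $e^{2\|w_v\|_2}/N$. Hence $N_j^*(\epsilon)\ge\frac12\log(N/2)$ for every $j$. ∎

### B.4. Proof of Theorem 5

**Part 1.** Define $\sigma(F)=N^2$ for a ranking. For a rule with $J$ trials, define $\sigma(F)=J\sum_{F'}\sigma(F')$, summing over its immediate subrules. We claim that, for a depth-$j$ rule $F$ and any $A\subseteq[N]$, the predicate $F(S)\in A$ has a formula of size at most $\sigma(F)$ and depth at most $3j$.

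For a ranking, take the OR over $i\in A$ of the condition that $i$ is offered and no higher-ranked item is offered. For a list, take the OR over trials of the conjunction of three conditions:

- $F_0(S)\in A$;
- all tests of this trial pass;
- each earlier trial has a failed test.

A failed test is the predicate $F_l(S)\in[N]\setminus A_l$. The construction adds three levels and uses each immediate subrule at most $J$ times, which proves the claim.

Now consider $F_v$ from Appendix A, and let $Q$ be its number of immediate subrules. If $R_v=0$, then $J=Q=1$. Otherwise,

$$\mathbb E[K\mid K\ge1]=\frac{R_v}{1-e^{-R_v}}\le R_v+1,\qquad \mathbb EJ^2\le2e^{2R_v}.$$

In both cases,

$$\mathbb E[JQ]\le(R_v+2)\,\mathbb EJ^2\le4e^{3R_v}.$$

Conditioning on the trial lengths and chosen predecessors gives

$$\mathbb E\,\sigma(F_v)\le4e^{3R_v}\max_u\mathbb E\,\sigma(F_u).$$

Iterate this inequality, using $R_v\le2\|w_v\|_2$ and $k\le B$. The sink's rule satisfies

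$$\mathbb E\,\sigma(F)\le N^2\,4^k e^{6B}\le N^2e^{8B}.$$

Whenever $\sigma(F)>N^2e^{8B}/\epsilon$, replace $F$ by the table that always chooses $\mathsf a$. By Markov's inequality, this happens with probability at most $\epsilon$.

**Part 2.** It suffices to approximate one table $c$. A zero-taste sink, with the logarithms of the mixture weights as biases, then combines the circuits for the finitely many tables in the mixture.

Put $\eta=\epsilon/32$ and $T=4\log(N/\eta)$. For a list of at most three distinct items ending in $\mathsf a$, let $\langle i_1,\dots,i_r\rangle$ be the source with taste $T\sum_{l}(r+1-l)e_{i_l}$. It puts mass at least $1-\eta$ on the first offered item of the list.

For each $i\ne\mathsf a$, we build a module that should choose $i$ if $c(S)=i$, and $\mathsf a$ otherwise. Take a formula for $c(S)=i$ and substitute $z_i=z_{\mathsf a}=1$. Insert unary gates to make it layered and alternating, which increases its depth by at most a constant factor. Add two more alternating unary gates on top.

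Each leaf or gate becomes a node. Its *intended item* is $i$ if it is true and $i$ is offered, and $\mathsf a$ otherwise. Its *error* is its mass outside the intended item.

*Leaves.* Represent the constants $1$ and $0$ by $\langle i,\mathsf a\rangle$ and $\langle\mathsf a\rangle$. Represent a literal of $z_l$ by a node with taste $-Te_l$ and the following two predecessors.

| Literal | Predecessor with bias $T/2$ | Predecessor with bias $0$ |
|---|---|---|
| $z_l$ | $\langle l,\mathsf a\rangle$ | $\langle i,\mathsf a\rangle$ |
| $\neg z_l$ | $\langle l,i,\mathsf a\rangle$ | $\langle\mathsf a\rangle$ |

If $l$ is absent, the first predecessor wins by $T/2$. If $l$ is offered, the second wins by at least $T/2-2T\eta\ge T/4$. Every leaf therefore has error at most $2\eta$.

*Gates.* Each gate receives an extra source that prevents errors from accumulating, in the spirit of von Neumann (1956). Let $\Phi$ bound the formula's fan-in. Assign each level a tolerance $\zeta$, equal to $\eta$ on the top two levels and $1/32$ elsewhere. Put $\tau=4\log(\Phi/\zeta)$.

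- An OR has taste $\tau e_i$ and the extra predecessor $\langle\mathsf a\rangle$.
- An AND has taste $\tau e_{\mathsf a}$ and the extra predecessor $\langle i,\mathsf a\rangle$.

The extra predecessor has bias $\tau/2$, and the children have bias zero.

If $i$ is absent, every gate is a mixture of leaves and extra sources whose intended item is $\mathsf a$. Its error is then at most $2\eta$.

Suppose $i$ is offered, and consider an OR whose children have error at most $1/8$. True children score at least $7\tau/8$, false children score at most $\tau/8$, and the extra source scores between $\tau/2$ and $5\tau/8$. The routing bound gives two estimates.

- A false OR has error at most $\eta+\zeta$.
- A true OR has error at most $\zeta$ plus the largest error of a true child.

The same estimates hold for an AND with true and false exchanged. The true children of an OR are true ANDs or leaves, and the false children of an AND are false ORs or leaves. By induction, every gate has error at most

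$$2\eta+\zeta+\zeta'\le\tfrac18,$$

where $\zeta'$ is the tolerance one level below, or zero directly above the leaves. At the top of the module, the error is at most $4\eta$.

*Selection.* Feed all modules into one node with taste $-Te_{\mathsf a}$ and zero biases. If $c(S)=\mathsf a$, every module has intended item $\mathsf a$. Otherwise, module $c(S)$ outscores the others by at least $T(1-8\eta)\ge T/4$, so they receive total weight at most $\eta$. In both cases the error is at most $5\eta\le\epsilon$.

*Cost.* For formulas of size $L$ and depth $h$, take $\Phi=L$. The circuit has depth $O(h)$ and norm $O(\log(LN/\epsilon))$.

For the path budget, first apply the theorem of Spira (1971): a formula of size $L$ has an equivalent formula of fan-in $2$ and depth $O(1+\log L)$. Take $\Phi=2$. Each path then has $O(1+\log L)$ nodes of constant norm and $O(1)$ nodes of norm $O(\log(N/\epsilon))$. Its budget is $O(\log(LN/\epsilon))$. ∎

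### B.5. Proof of Corollary 6

Part 2 of Theorem 5 gives the upper bound on $B^*(c)$ and shows that tables in $\mathsf{AC}^0$ are achievable.

Conversely, suppose a circuit of depth $k$ and path budget $B$ has error at most $1/3$. Apply Part 1 with $\epsilon=1/12$. This gives a random table of formula size at most $12N^2e^{8B}$ and formula depth at most $3k$. It agrees with $c$ on each menu with probability at least $7/12$.

There are at most $2^N$ menus. By Hoeffding's inequality and a union bound, there is a list of $O(N)$ such tables of which at least $55\%$ agree with $c$ on each menu. Thus at least $55\%$ of them choose $i$ when $c(S)=i$, and at most $45\%$ do otherwise.

Majority has formulas of polynomial size (Valiant 1984). Composing with such a formula gives $L(c)\le N^{O(1)}e^{8B}$, which proves the first claim.

There are also formulas of constant depth and polynomial size that output $1$ when at least $55\%$ of their inputs are $1$, and $0$ when at most $45\%$ are (Ajtai 1983, Ajtai and Ben-Or 1984). If the circuit has constant depth and norm $O(\log N)$, then $B=O(\log N)$. Composing with these formulas gives formulas of constant depth and polynomial size for $c$. ∎
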